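# A short proof of the convergence of the GML and EB hyper-parameter estimators under an inf-compactness condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a finite impulse response model of fixed order $n$, with i.i.d. noise of finite variance and a normalized Gram matrix that has a positive definite limit. Zhang, Chen and Mu stated that the generalized maximum likelihood (GML) hyper-parameter estimator and the empirical Bayes (EB) estimator with least squares noise variance converge almost surely to the minimizers of the same limiting loss. We prove this for both estimators at once from a single inequality, without derivatives or uniform convergence of the criteria. We assume inf-compactness of the limiting loss, and show by example that the statement is false without some added hypothesis. Ours is automatic for a continuous positive definite kernel on a compact domain, the setting of the earlier general EB proofs. For the SS, DC and TC kernels on their full domains, it holds whenever the limiting loss has a minimizer, provided that the last nonzero impulse response coefficient does not have index $(n+1)/2$, and that $n\ge5$ for SS.

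**Index Terms—** Regularized system identification, generalized maximum likelihood, empirical Bayes, almost sure convergence.

## I. Introduction

The kernel-based regularization method estimates an impulse response by penalized least squares [2], [3]. The penalty is described by a few hyper-parameters that are tuned on the data, and the first task of the asymptotic theory is to find the limit of the tuned values.

For the empirical Bayes (EB) estimator, diagonal and scaled kernels were studied in [4], [5]. General kernels were treated in [6] with known noise variance, and in [7] with the variance estimated by least squares (EBLS). The approach there is to compute the limit of a recentred criterion and then pass to the minimizers as in prediction error theory [8, Theorem 8.2], a step that rests on uniform convergence. The hyper-parameter domain is assumed compact in [6], [7], as it is in the recent work [9]. In statistics, the analogous results say that the marginal likelihood asymptotically selects the prior with the largest density at the true parameter, under conditions on the likelihood ratio and the priors [10], [11].

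The generalized maximum likelihood (GML) estimator [12] eliminates the noise variance by profiling. Zhang, Chen and Mu [1, Theorem 1] state that it has the same limit as EBLS. Following [6], [7], they compare the derivatives of the two criteria, decompose the GML criterion, and identify the pointwise limits. The proofs are not printed in [1], and no compactness is assumed.

In this paper, we compare the estimate with one fixed minimizer of the limiting loss. This gives a single inequality, common to both estimators, which we use twice. The first use yields consistency of the variance and impulse response estimates. The second identifies the limit of the hyper-parameters. Beyond linear algebra, only the strong law of large numbers is needed.

The theorem of [1] is false as printed, because the estimates can escape towards a singular kernel matrix (Proposition 1). We therefore prove it in two parts. Under the assumptions of [1] alone, every interior cluster point of the estimates minimizes the limiting loss. Under an additional inf-compactness condition, the full conclusion holds. This condition is automatic for a continuous positive definite kernel on a compact domain. For all five kernel families of [1], it follows from the assumptions made there, apart from the exceptional cases listed in Proposition 2.

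The ingredients are familiar. The view of GML as EB with a hyper-parameter dependent variance is taken from [1]. The penalized least squares form of the marginal likelihood is standard and is exploited, for example, in [13]. Consistency is obtained from a comparison with one fixed hyper-parameter in [10], and using one comparison twice is the classical convergence argument for penalty methods [14, Ch. 17].

Sections II and III recall the estimators. Section IV contains the theorem and its whole proof. Section V, on which that proof does not depend, examines the added condition. Section VI concludes.

## II. Regularized least squares estimators

Consider the finite impulse response model

$$y_k=\phi_k^T\theta_0+v_k,\qquad k=1,\dots,N,$$

where $\phi_k=[u_{k-1},\dots,u_{k-n}]^T$ and $\theta_0=[g_1^0,\dots,g_n^0]^T$. In stacked form, $Y=\Phi\theta_0+V$.

**Assumption 1:** The order $n$ is fixed. The noise sequence is independent of the input sequence and is i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

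Let $G=\Phi^T\Phi$, which will be invertible for large $N$. The least squares estimate and its residual sum of squares are

$$\widehat\theta^{\rm ls}=G^{-1}\Phi^TY,\qquad R=\|Y-\Phi\widehat\theta^{\rm ls}\|^2 .$$

Let $P=P(\eta)$, $\eta\in\Omega\subset\mathbb R^p$, be a symmetric positive semidefinite kernel matrix. It is normalized by the noise variance, so our $P,\eta$ are the $\overline P,\overline\eta$ of [1]. The usual choices [2], [3] are $P=cK$ with

$$
\begin{aligned}
\text{SS}:&\quad K_{kj}=\tfrac12\alpha^{k+j+\max(k,j)}-\tfrac16\alpha^{3\max(k,j)},\\
\text{DC}:&\quad K_{kj}=\alpha^{(k+j)/2}\rho^{|k-j|},\\
\text{TC}:&\quad K_{kj}=\alpha^{\max(k,j)},
\end{aligned}\tag{1}
$$

where $c\ge0$, $0\le\alpha\le1$ and $|\rho|\le1$. Put

$$Q=I_N+\Phi P\Phi^T,\qquad J=Y^TQ^{-1}Y,\qquad \widehat\theta=P\Phi^TQ^{-1}Y .$$

Here $\widehat\theta$ is the regularized least squares estimate.

We need three standard facts. The vector $r=Q^{-1}Y$ satisfies $r=Y-\Phi\widehat\theta$ and $\widehat\theta=P\Phi^Tr$. Hence $J=r^TQr=\|r\|^2+\widehat\theta^TP^+\widehat\theta$, where $P^+$ is the pseudoinverse. By Pythagoras' theorem,

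$$J-R=\|\Phi(\widehat\theta-\widehat\theta^{\rm ls})\|^2+\widehat\theta^TP^+\widehat\theta. \tag{2}$$

If $P\succ0$, then $\Phi^T(Y-\Phi\widehat\theta)=P^{-1}\widehat\theta$, so $J=\min_\theta\{\|Y-\Phi\theta\|^2+\theta^TP^{-1}\theta\}$. Taking $\theta=\widehat\theta^{\rm ls}$ gives

$$J-R\le(\widehat\theta^{\rm ls})^TP^{-1}\widehat\theta^{\rm ls}. \tag{3}$$

Finally, $Q\succeq I_N$ and $\det Q=\det(I_n+GP)$, so

$$\det Q=\det G\,\det(P+G^{-1})\ \ge\ \max\{1,\ \det G\,\det P\}. \tag{4}$$

## III. The EB and GML hyper-parameter estimators

For a noise variance $s$, the EB criterion is $J/s+N\log s+\log\det Q$. EBLS substitutes $s=R/(N-n)$, whereas GML minimizes over $s$, which gives $s=J/N$. After terms free of $\eta$ are dropped, the estimates $\widehat\eta_{\rm ebls}$ and $\widehat\eta_{\rm gml}$ are minimizers over $\Omega$ of

$$\mathscr C_{\rm ebls}(\eta)=\frac{N-n}{R}\,J+\log\det Q,\qquad 
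\mathscr C_{\rm gml}(\eta)=N\log J+\log\det Q. \tag{5}$$

## IV. Main results

Assumptions 1–4 are numbered as in [1], and each is implied by its counterpart there.

**Assumption 2:** The set $\Omega_+$ of points of $\Omega$ at which $P(\cdot)$ is positive definite and continuous contains the interior of $\Omega$.

**Assumption 3:** Almost surely, $G/N\to\Sigma\succ0$.

For $P\succ0$, the limiting loss is

$$W(P,\theta)=\frac{1}{\sigma^2}\theta^TP^{-1}\theta+\log\det P .$$

**Assumption 4:** The set $\eta^*=\arg\min_{\eta\in\Omega_+}W(P(\eta),\theta_0)$ is nonempty.

Denote the minimum value by $W^*$. In [1] it is also assumed that $\Omega$ is connected, that $P$ is twice differentiable, and that $\eta^*$ consists of isolated interior points. We use none of these.

The next assumption is the one missing from [1]. It is an inf-compactness condition in the sense of parametric optimization [15], and does not involve the data. For singular $P$, set $W(P,\theta)=-\infty$ if $\theta$ is in the range of $P$, and $W(P,\theta)=+\infty$ otherwise.

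**Assumption 5:** There are a compact set $C\subset\Omega_+$ and $\delta>0$ such that, for $\eta\in\Omega$,

$$\|\theta-\theta_0\|\le\delta\ \text{ and }\ W(P(\eta),\theta)\le W^*+\delta\quad\Longrightarrow\quad\eta\in C .$$

If $\Omega$ is compact and $P$ is continuous and positive definite on it, this holds with $C=\Omega$.

All the probability theory needed for the theorem is in the following classical lemma.

**Lemma 1:** Under Assumptions 1 and 3, almost surely $\widehat\theta^{\rm ls}\to\theta_0$, $R/N\to\sigma^2$ and $\|Y\|^2=O(N)$.

*Proof:* Condition on the input. Since $\sum_{k\le N}\|\phi_k\|^2={\rm Tr}\,G=O(N)$, the block $2^j\le k<2^{j+1}$ contributes $O(2^{-j})$ to $\sum_k\|\phi_k\|^2/k^2$, so this series converges. Kolmogorov's strong law [16, Ch. IV] states that independent centred variables with $\sum_kEX_k^2/k^2<\infty$ satisfy $N^{-1}\sum_{k\le N}X_k\to0$ almost surely. Thus $\Phi^TV/N\to0$. The i.i.d. strong law gives $\|V\|^2/N\to\sigma^2$. The claims now follow from

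$$\widehat\theta^{\rm ls}-\theta_0=G^{-1}\Phi^TV,\qquad R=\|V\|^2-(\widehat\theta^{\rm ls}-\theta_0)^T\Phi^TV,$$

and $\|Y\|^2=R+(\widehat\theta^{\rm ls})^TG\widehat\theta^{\rm ls}$. ∎

As in [7], [8], convergence to a set means that the distance to the set tends to zero.

**Theorem 1:** Under Assumptions 1–4, the following hold almost surely, for every choice of minimizers in (5).

(i) Every cluster point in $\Omega_+$ of $\widehat\eta_{\rm ebls}$ or of $\widehat\eta_{\rm gml}$ belongs to $\eta^*$.

(ii) If Assumption 5 also holds, then both criteria attain their minima for all large $N$, and

$$\widehat\eta_{\rm ebls}\to\eta^*,\qquad\widehat\eta_{\rm gml}\to\eta^*\qquad\text{as }N\to\infty .$$

*Proof:* Fix a sample path on which the limits in Assumption 3 and Lemma 1 hold, and take $N$ large. Fix $\eta_\circ\in\eta^*$. Let $\mathscr C$ be either criterion, and let $\eta_N\in\Omega$ be any points with $\mathscr C(\eta_N)\le\mathscr C(\eta_\circ)$. The subscripts $N$ and $\circ$ denote evaluation at $\eta_N$ and $\eta_\circ$.

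*The inequality.* Put $s_N=R/(N-n)$ for EBLS and $s_N=J_N/N$ for GML. In both cases,

$$\log\det Q_N-\log\det Q_\circ\le(J_\circ-J_N)/s_N .$$

For EBLS this restates $\mathscr C(\eta_N)\le\mathscr C(\eta_\circ)$. For GML it follows from $N\log(J_\circ/J_N)\le N(J_\circ/J_N-1)$. Applying (3) and the equality in (4) at $\eta_\circ$, we obtain

$$\frac{J_N-R}{s_N}+\log\frac{\det Q_N}{\det G}\ \le\ B_N:=\frac{(\widehat\theta^{\rm ls})^TP_\circ^{-1}\widehat\theta^{\rm ls}}{s_N}+\log\det(P_\circ+G^{-1}). \tag{6}$$

*First use, with $\det Q_N\ge1$.* Since $R\le J_N\le\|Y\|^2$, Lemma 1 keeps $s_N$ away from $0$ and $\infty$, so $B_N$ is bounded. As $\log\det G=O(\log N)$, (6) gives

$$0\le J_N-R=O(\log N).$$

Hence $s_N\to\sigma^2$ in both cases. By (2), also $\|\Phi(\widehat\theta_N-\widehat\theta^{\rm ls})\|^2/N\to0$, so $\widehat\theta_N\to\theta_0$ by Assumption 3. Therefore

$$B_N\to W^*,\qquad z_N:=\sigma\widehat\theta_N/\sqrt{s_N}\to\theta_0 .$$

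*Second use, with $\det Q_N\ge\det G\det P_N$.* By (2), $J_N-R\ge\widehat\theta_N^TP_N^+\widehat\theta_N$, so (6) gives

$$W(P(\eta_N),z_N)\le B_N. \tag{7}$$

This also holds when $P_N$ is singular, because $z_N$ is in its range.

If a subsequence of $\eta_N$ tends to $\eta\in\Omega_+$, then (7) and continuity give $W(P(\eta),\theta_0)\le W^*$. This proves (i).

Under Assumption 5, (7) puts $\eta_N$ in the compact set $C\subset\Omega_+$ for all large $N$. All its cluster points then lie in $\eta^*$, so $\eta_N\to\eta^*$. Since the sequence $\eta_N$ was arbitrary, the whole set $\{\eta:\mathscr C(\eta)\le\mathscr C(\eta_\circ)\}$ lies in $C$ for all large $N$. As $\mathscr C$ is continuous on $C$, its minimum over $\Omega$ is attained. ∎

**Remark 1:** The first use of (6) does not need Assumption 5. Thus, under Assumptions 1–4, the GML variance estimate and the regularized impulse response estimates are strongly consistent along any sequence of minimizers, even if the hyper-parameters fail to converge.

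## V. Illustration of the inf-compactness condition

### A. The condition cannot be omitted

**Proposition 1:** Let Assumptions 1 and 3 hold with $n=2$, $\theta_0=[1,0]^T$ and $\sigma^2=1$. Let

$$P(c,\alpha)=c\begin{bmatrix}1&\alpha\\ \alpha&\alpha^2+\alpha^6\end{bmatrix},$$

and let $\Omega$ be any set between $\{c>0,\ 0<\alpha<1\}$ and its closure. Then the assumptions of [1, Theorem 1] hold, and $\eta^*$ is the single interior point $(2,3^{-1/4})$. Yet, with probability tending to one, neither criterion has a minimizer in the neighbourhood $U=\{(c,\alpha)\in\Omega:c\ge1,\ \alpha\ge1/2\}$ of that point.

*Proof:* The domain is connected, and $P$ is smooth and is positive definite for $c,\alpha>0$. There,

$$W(P,\theta_0)=(1+\alpha^{-4})/c+2\log c+6\log\alpha .$$

The best $c$ is $(1+\alpha^{-4})/2$. It leaves $2+2\log\big((\alpha^3+\alpha^{-1})/2\big)$, whose only minimizer is $\alpha=3^{-1/4}$.

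On $U$ we have $J\ge R$ and $\det Q\ge\det G/64$, by (2) and (4). At $(c,\alpha)=(1,0)$ we have $P=\theta_0\theta_0^T$, so $\det Q=1+G_{11}$ and

$$J=\min_{x\in\mathbb R}\{\|Y-x\Phi\theta_0\|^2+x^2\}\le\|V\|^2+1 .$$

For either criterion, using $\log x\le x-1$ in the GML case, it follows that

$$\mathscr C(1,0)-\inf_U\mathscr C\le\frac NR\big(\|V\|^2-R+1\big)+\log\frac{64(1+G_{11})}{\det G}.$$

The quantity $\|V\|^2-R$ is the squared norm of the projection of $V$ onto the range of $\Phi$, and has mean at most $2$. So the first term on the right is bounded in probability, while the second is $-\log N+O(1)$. With probability tending to one, $\mathscr C(1,0)<\inf_U\mathscr C$. By continuity, the same then holds at interior points near $(1,0)$. ∎

The example applies whether [1] is read as requiring positive definiteness on all of $\Omega$ (take the open domain) or only in its interior. On $\{c>0,\ 0<\alpha\le1\}$, the function $W(P(\cdot),\theta_0)$ even has compact sublevel sets. It would therefore not suffice to impose Assumption 5 at $\theta=\theta_0$ only.

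### B. The condition for the standard kernels

The kernels considered in [1] all have unbounded domains. The next result shows that Theorem 1(ii) applies to them without truncation.

**Proposition 2:** Assumption 4 implies Assumption 5 in the following cases.

(i) $P=cK$ with $c>0$ and a fixed $K\succ0$, or $P={\rm diag}(\eta_1,\dots,\eta_n)$ with all $\eta_i>0$.

(ii) $P$ is the SS, DC or TC kernel on the full domain given after (1), the index $m$ of the last nonzero entry of $\theta_0$ is not $(n+1)/2$, and $n\ge5$ in the SS case.

*Proof:* (i) Up to a constant, $W$ is a sum of positive multiples of terms $a(\theta)/x+\log x$, one for each hyper-parameter $x$, with $a\ge0$ continuous. Assumption 4 forces $a(\theta_0)>0$. Each term is then bounded below and tends to $\infty$ as $x\to0$ or $x\to\infty$, uniformly for $\theta$ near $\theta_0$.

(ii) Write $P=cK(\lambda)$, where $\lambda$ ranges over a compact set, and $\theta=[g_1,\dots,g_n]^T$. For $K\succ0$, let

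$$h(\lambda,\theta)=(\det K)^{1/n}\,\theta^TK^{-1}\theta .$$

Then $\inf_{c>0}W=n\log h+\text{const}$. Assumption 4 therefore gives $\theta_0\ne0$ and

$$\inf_\lambda h(\lambda,\theta_0)>0. \tag{8}$$

It suffices to check two properties:

- (a) some neighbourhood of $\theta_0$ misses the range of every singular $P(\eta)$;
- (b) $h(\lambda,\theta)\to\infty$ whenever $\theta\to\theta_0$ and $\lambda$ tends to a point at which $K$ is singular.

Indeed, for $\theta$ near $\theta_0$, the bound $W\le W^*+1$ then confines $\lambda$ to a compact set on which $K\succ0$. As in (i), it also confines $c$ to a compact subset of $(0,\infty)$.

*SS and TC as $\alpha\to0$.* Here $K_{kk}$ is proportional to $\alpha^{\kappa k}$, with $\kappa=3$ and $\kappa=1$ respectively, and $K_{kj}/\sqrt{K_{kk}K_{jj}}=O(\sqrt\alpha)$ for $k\ne j$. Hence

$$h=(1+o(1))\sum_kg_k^2\,\alpha^{\kappa((n+1)/2-k)} .$$

Thus (8) excludes $m<(n+1)/2$. So $m>(n+1)/2$, in particular $m\ge2$, and the $m$th term gives (b). The same bound on $m$ holds for DC, which contains TC as the case $\rho=\sqrt\alpha$.

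*The remaining limits for DC and TC.* The DC matrix is the covariance of a first order autoregression with coefficient $\rho\sqrt\alpha$, initial variance $\alpha$, and innovation variances $\alpha^k(1-\rho^2)$ for $k\ge2$. Therefore

$$h=(1-\rho^2)^{-1/n}\sum_k\alpha^{(n+1)/2-k}e_k^2,$$

where $e_1=\sqrt{1-\rho^2}\,g_1$ and $e_k=g_k-\rho\sqrt\alpha\,g_{k-1}$ for $k\ge2$. As $\alpha\to0$, the $m$th term gives (b), uniformly in $\rho$.

Now let $(\alpha,\rho)\to(\alpha_0,\pm1)$ with $\alpha_0>0$. The range of the limiting $K$ consists of the geometric progressions with ratio $\pm\sqrt{\alpha_0}$. Suppose $\theta_0$ were one of them. Approaching along $\alpha=\alpha_0$ for DC, or along $\rho=\sqrt\alpha$ for TC, would give $e_k^2=O(1-\rho^2)$ for all $k$, and so $h(\lambda,\theta_0)\to0$, contrary to (8). Hence some $e_k$ has a nonzero limit, which gives (b). The closure of the union of these ranges adds at most the multiples of $[1,0,\dots,0]^T$. Since $m\ge2$, (a) follows.

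*SS as $\varepsilon=1-\alpha\to0$.* The matrix $K$ is the Gram matrix in $L^2[0,1]$ of $f_k(x)=\max(\alpha^k-x,0)$. The second difference $d_k=f_{k-1}-2f_k+f_{k+1}$ is $O(\varepsilon)$ on an interval of length $O(\varepsilon)$ and is $O(\varepsilon^2)$ elsewhere, so $\|d_k\|^2=O(\varepsilon^3)$. For some constants $c_1,c_2>0$,

$$c_1\varepsilon^{3n-3}\le\det K\le c_2\varepsilon^{3n-4}. \tag{9}$$

The upper bound is Hadamard's inequality for $f_1,f_2-f_1,d_2,\dots,d_{n-1}$. For the lower bound, $f_{k+1},\dots,f_n$ vanish on $[\alpha^{k+1},\alpha^k]$, so the squared distance of $f_k$ from their span is at least $(\alpha^k\varepsilon)^3/3$. Multiply these bounds for $k<n$ by $\|f_n\|^2=\alpha^{3n}/3$. This also shows that $K\succ0$ for $0<\alpha<1$.

Suppose that $g_k^0=a_0+a_1k$ for all $k$. Let $F(x)=\psi(x)(a_0+a_1\log x/\log\alpha)$, where $\psi$ is smooth, vanishes near $0$, and equals $1$ on $[1/2,1]$. For small $\varepsilon$, Taylor's formula gives $g_k^0=F(\alpha^k)=\int_0^1f_kF''$. By Bessel's inequality, $\theta_0^TK^{-1}\theta_0\le\|F''\|^2=O(\varepsilon^{-2})$. Then (9) gives $h(\alpha,\theta_0)=O(\varepsilon^{1-4/n})\to0$, contrary to (8).

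So some second difference of $\theta_0$ is nonzero. This gives (a), since the singular SS matrices have only constant vectors in their ranges. It also gives (b), because the Cauchy–Schwarz inequality and (9) yield, for $\theta$ near $\theta_0$ and some $c_3>0$,

$$h\ge(\det K)^{1/n}\,\frac{(g_{k-1}-2g_k+g_{k+1})^2}{\|d_k\|^2}\ge c_3\,\varepsilon^{-3/n}.\qquad∎$$

## VI. Concluding remark

The convergence of the GML and EBLS estimators comes from the comparison (6) and the two determinant bounds in (4). The assumptions of [1] suffice to identify all interior cluster points, while convergence needs a further condition such as Assumption 5. For the kernels (1) on their full domains, we have not derived that condition when $m=(n+1)/2$, or for SS when $n\le4$. In those cases Theorem 1(i) still applies, and Assumption 5 has to be checked separately.
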